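# Deterministic linear programming in $\tilde O(mn^{\omega-1+\varepsilon}L)$ bit operations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic algorithm that exactly solves a feasible, bounded linear program with integer data, $m$ constraints and $n$ variables in $\tilde O(mn^{\omega-1+\varepsilon}L)$ bit operations, for any fixed $\varepsilon>0$. Here $\omega$ is the exponent of matrix multiplication, and $L$ is a given bound on the logarithms of the dimensions and of the subdeterminants of the input. We also prove the bound $\tilde O((mn^{1+\varepsilon}+n^{c(\varepsilon)})L)$. Vaidya's algorithm takes $O(m^{1.5}nL)$ operations on $O(L)$-bit numbers, and the later algorithms that are fastest for $m\gg n$ are randomized. The main ingredient is a deterministic method that solves the matrix game arising in a long interior point step in nearly linear time.

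## 1. Introduction

We consider the problem

$$\max\ c^Tx\qquad\text{s.t.}\quad Ax\ge b,$$

with $A\in Z^{m\times n}$, $b\in Z^m$ and $c\in Z^n$. The feasible region $P$ is assumed to be nonempty and bounded, so $m>n$. Let $\det_{\max}$ be the largest absolute value of a minor of $\begin{bmatrix}c^T&0\\A&b\end{bmatrix}$. The algorithm is given a number

$$L\ \ge\ \log_2(1+\det\nolimits_{\max})+\log_2(m+n).$$

The right side is Vaidya's parameter [23] for integer data. We count bit operations on a random access machine. The notation $\tilde O$ hides a power of $\log(mL)$ whose degree may depend on $\varepsilon$.

**Theorem.** For every fixed $\varepsilon>0$, an exact optimal solution of such a problem can be computed deterministically in $\tilde O(mn^{\omega-1+\varepsilon}L)$ bit operations. It can also be computed deterministically in $\tilde O((mn^{1+\varepsilon}+n^{c(\varepsilon)})L)$ bit operations, for a constant $c(\varepsilon)$.

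The first bound is $\tilde O(mn^{1.372}L)$ by [1], and $\tilde O(mn^{1.251}L)$ by the recent preprint [17], which gives $\omega\le9/4$.

Vaidya [23] obtained $O(m^{1.5}nL)$ arithmetic operations at precision $O(L)$, that is, $\tilde O(m^{1.5}nL^2)$ bit operations. Cohen, Lee and Song [6] reduced the arithmetic cost to about $m^\omega L$ for the known bounds on $\omega$, and van den Brand [2] did so deterministically. Jiang, Kyng and Zöcklein [11] obtained $m^{\omega+o(1)}L$ expected operations for every value of $\omega$. For tall matrices, Lee and Sidford [12] reduced the number of iterations to $\tilde O(\sqrt nL)$. Reading $A$ in each iteration costs $mn^{1.5}L$, and random sketches lower this to $\tilde O((mn+n^{2.5})L)$ [3]. The bit complexity of the methods of [2, 6] was analyzed in [8], and is quadratic in the precision. Strongly polynomial algorithms have also been announced, with much larger exponents [13].

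To our knowledge, every earlier deterministic bound of the form $\mathrm{poly}(m,n)L$ for dense problems is at least $\min(m^\omega,mn^{1.5})L$ arithmetic operations. The Theorem improves this by a polynomial factor whenever $m\ge n^{1+\Omega(1)}$. For all shapes it also removes the factor $L$ paid for each arithmetic operation. For sufficiently tall problems the randomized algorithm of [3] uses fewer arithmetic operations. Charged $L$ bit operations for each, it is slower than ours once $L\ge n^{\omega-2+2\varepsilon}$.

We use three ideas.

The first is to reduce a long step to a few matrix games of size $m\times\tilde O(n)$. Their columns form a *dictionary*, which is precomputed deterministically by fast matrix multiplication. Long steps confined to an $\ell_1$ ball and computed by a randomized coordinate method are due to [11], for the square case. Our row weights are related to those of [5, 12]. The dictionary uses Lewis weights [7], conditional expectations [18], and the grouped Carathéodory reduction of [15].

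The second and main idea is a deterministic solver for these games. Randomized solvers of comparable speed follow the approach of [4]. We minimize an exponential potential for a skew-symmetric matrix, as Grigoriadis and Khachiyan do [9]. In place of a random coordinate, we move along either a verified greedy coordinate or a lazily updated copy of the weights. Whenever the weights have moved too far we retreat part of the way, which itself lowers the potential. This bounds the movement on every time scale and pays for the lazy updates.

The third idea is that $k$ iterations depend on only $\tilde O(k)$ leading bits of the current system. They can therefore be organized as in Schönhage's gcd algorithm [20] and its analogue for lattice reduction [16].

Section 2 describes the algorithm, and section 3 bounds its cost.

## 2. A long step path following algorithm

Let $\mathcal M$ denote either $mn^{\omega-1+\varepsilon}$ or $mn^{1+\varepsilon}+n^{c(\varepsilon)}$. With the first choice we may assume $m\le n^{c(\varepsilon)}$, since otherwise the second bound implies the first. A number is *short* if it is a dyadic rational with $(\log m)^{O(1)}$ bits. Unmarked norms are Euclidean or spectral.

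The algorithm works with systems $Rz+s\ge0$. These have a few more rows than $A$, and one more column. We keep the letters $m,n$ for their dimensions, and repeat rows to make $m$ a power of two. Let $r_i^T$ be the $i$th row of $R$, and let $Q=\{z:Rz+s\ge0\}$. Row 1 represents the objective and, as in [19], gets a large weight. Put $f_1=n$, and $f_i=n/m$ for $i>1$.

Given weights $\lambda$, let $\Lambda=\mathrm{diag}(\lambda)$ and $H=R^T\Lambda R$. We call $(R,s,\lambda)$ *balanced of width $w$* if

- (B1) $s_i\ge1$ and $\lambda_i\ge f_i$ for all $i$;
- (B2) $H$ is nonsingular and $r_i^TH^{-1}r_i\le1$ for all $i$;
- (B3) $\lambda^T(Rz+s)\le w$ for all $z\in Q$.

These conditions are invariant under invertible linear changes of variables. If the singular values of $R$ are at least 1, then $0\in Q$ and $\lambda_i\ge1/m$ give, for $z\in Q$,

$$\|\lambda\|_1\le w,\qquad \|\Lambda Rz\|_1\le2w,\qquad (Rz+s)_i\le mw,\qquad \|z\|\le2mw.\tag1$$

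Let $\delta=2^{-10}$, and let $\ell$ be the least power of two that is at least $\max(32,1+\log_2m)$. Put $W=C_1n\ell^7$ for a large integer constant $C_1$, and $\eta=1/(10mW)$. A triple is *prepared* if it is balanced of width $8W$, its entries are dyadic with $O(\ell)$ bits, and the singular values of $R$ lie in $[1,30m]$.

**Perturbation Lemma.** Let $(R,s,\lambda)$ be balanced of width $w\le W$, with the singular values of $R$ at least 1. If $\|[\tilde R\ \tilde s]-[R\ s]\|\le\eta$, then $(2\tilde R,2\tilde s,2\lambda)$ is balanced of width $8w$.

**Recentering Lemma.** Given a prepared triple, one can compute in $\tilde O(\mathcal M)$ bit operations short vectors $y,\lambda'$ and a short diagonal matrix $D$ with diagonal entries in $[\delta,2]$, such that $(DR,\,D(s+Ry),\,\lambda')$ is balanced of width $24\delta W$.

**The starting system.** Let $\Delta=2^{\lceil L\rceil}\ge8$. We maximize $c^Tx-\Delta x_0$ subject to

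$$Ax+x_0\mathbf 1\ge b,\qquad |x_j|\le\Delta,\qquad 0\le x_0\le2\Delta^4.$$

Let $\beta^{\max}$ be the optimum of the original problem. A basic optimal dual solution has $\ell_1$ norm at most $\Delta-1$, so every feasible $(x,x_0)$ satisfies

$$c^Tx-\Delta x_0\le\beta^{\max}-x_0.\tag2$$

The box contains $P$, so the new optimum is also $\beta^{\max}$.

Add the row $c^Tx-\Delta x_0\ge\beta^0$, where $\beta^0=-2\Delta^5$. Substitute $x=\Delta z'$ and $x_0=\Delta^4(1+z_0)$. After positive scaling the rows are

$$2-2z_0+2\Delta^{-4}c^Tz',\qquad 2+2z_0+2\Delta^{-4}(\Delta a_i^Tz'-b_i),\qquad 2\pm2z_j,$$

where $a_i^T$ is the $i$th row of $A$. Give weight 1 to the rows $2\pm2z_j$, and give each other row the weight $f_i$ rounded up to a power of two. Then $H\succeq8I$, $\|r_i\|^2\le8$, $s_i\ge1$, and every row is at most 5 on $Q$. So the triple is balanced of width $30n\le W$, and the singular values of $R$ lie in $[1,10m]$.

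**An iteration.** Let $\Gamma$ be a large constant times $mW$. An iteration consists of the following computations.

1. Obtain $[\tilde R\ \tilde s]$ within $\eta/\Gamma$ of $[R\ s]$, with dyadic entries of $O(\ell)$ bits.
2. Apply the Recentering Lemma to $(2\tilde R,2\tilde s,2\lambda)$, obtaining $y,\lambda',D$.
3. Compute a short matrix $S$ such that the singular values of $2D\tilde RS$ lie in $[1,2]$.
4. Replace $(R,s)$ by $(8DRS,\ 8D(s+Ry)-e_1)$. Replace $\lambda$ by $2\lambda'$, rounded up to powers of two.

Step 4 is the exact update $X:=EXF$, where

$$X=\begin{bmatrix}R&s\\0&1\end{bmatrix},\qquad E=\begin{bmatrix}8D&-e_1\\0&1\end{bmatrix},\qquad F=\begin{bmatrix}S&y\\0&1\end{bmatrix}.$$

It changes coordinates, rescales the rows, and raises the bound in the objective row. Let $\beta^k$ be that bound after $k$ iterations.

**Iterations Lemma.** After each iteration the triple is balanced of width $W$, and the singular values of $R$ lie in $[1,10m]$. Moreover $\|E\|\|F\|\le\Gamma$, and

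$$\beta^{\max}-\beta^k\le(1-n/W)(\beta^{\max}-\beta^{k-1}).$$

Thus $O(L\ell^7)$ iterations suffice to make the gap smaller than any fixed power of $2^{-L}$.

**Proof of the Iterations Lemma.** The triple in Step 2 is prepared, by the Perturbation Lemma. We have $\|E\|\le18$ and $\|S\|\le2/\delta$. Also $\|y\|\le16mW$ by (1). Hence $18\|F\|\le\Gamma$.

The triple $(2D\tilde RS,\,2D(\tilde s+\tilde Ry),\,\lambda')$ is balanced of width $24\delta W$. Removing the tildes changes it by at most $\eta$. Apply the Perturbation Lemma, double the rows once more, and round the weights up. The result is balanced of width $768\delta W\le W$, and its slacks are at least 2. Its singular values lie in $[3,9]$.

Since $\lambda_1\ge n$, row 1 of this system is at most $W/n$ on $Q$. Subtracting 1 from that row therefore multiplies its maximum by at most $1-n/W$. This maximum is a positive multiple of the gap. The subtraction preserves (B1)–(B3). ■

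**Proof of the Perturbation Lemma.** (B1) is clear. Write $\|z\|_H=\|\Lambda^{1/2}Rz\|$, so that $\|z\|\le\sqrt m\|z\|_H$. Then $|\tilde r_i^Tz|\le1.1\|z\|_H$ and $\|\Lambda^{1/2}\tilde Rz\|\ge0.9\|z\|_H$. This gives (B2) for the weights $2\lambda$.

Suppose $\tilde Rz+\tilde s\ge0$, and put $e=\eta(1+\|z\|)$. Since $s\ge1$, we have $\tilde Rz+\tilde s\le Rz+(1+e)s$. Thus $z/(1+e)\in Q$. By (1), $e\le0.3(1+e)$, so $e\le1$. Hence $\lambda^T(\tilde Rz+\tilde s)\le2w$, which gives (B3). ■

The Recentering Lemma rests on the next two lemmas, proved in sections 3.1 and 3.2. Call an $m\times N$ matrix $G$ *tame* if its entries are short, $N\le6m$, $N=\tilde O(n)$, and for some $1\le\rho=\tilde O(1)$ its rows have squared norm at most $\rho$ and $\|G\|^2\le\rho m/n$.

**Dictionary Lemma.** Given a prepared triple, one can compute in $\tilde O(\mathcal M)$ bit operations a short matrix $V$ with two properties. The matrix $RV$ is tame. Every $z\in Q$ equals $Vu_z$ for some $u_z\ge0$ with $\|u_z\|_1\le\delta W/\ell$.

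**Game Lemma.** Let $G$ be tame and $K=\ell/\delta$. Let $\theta$ be short, with $\theta_i\ge1/(8m)$ and $\sum_{i=1}^m\theta_i\le n$. In $\tilde O(mn)$ bit operations one can compute short vectors $\pi,u\ge0$ such that

$$Gu\ge-\tfrac12\mathbf 1,\qquad G^T\pi\le\tfrac12\mathbf 1,\qquad \|\pi\|_1\le C_2n\ell^6,$$

and such that every row $i$ has $\pi_i\ge K\theta_i$ or $(Gu)_i\ge K$. The constant $C_2$ is absolute.

The Game Lemma is an approximate, algorithmic form of Tucker's theorem [22].

**Proof of the Recentering Lemma.** Let $\hat s_i$ be the largest power of two not exceeding $s_i$, and put $\hat r_i=r_i/\hat s_i$. The matrix $G$ with rows $\hat r_i^TV$ is tame.

We construct weights $\nu^0,\dots,\nu^\ell$, starting from $\nu_i^0=\delta\lambda_i\hat s_i$. Write

$$H^t=\sum_i\nu_i^t\hat r_i\hat r_i^T,\qquad \tau_i^t=\hat r_i^T(H^t)^{-1}\hat r_i,$$

so that $\sum_i\nu_i^t\tau_i^t=n$. In round $t$ choose each $\theta_i$ between $1/8$ and $1/4$ of $f_i+\nu_i^{t-1}\tau_i^{t-1}$. Obtain $\pi^t,u^t$ from the Game Lemma, and set $\nu^t=\nu^{t-1}+\pi^t$.

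Call row $i$ *lifted* if $(Gu^t)_i\ge K$ in some round. We claim that a row that is not lifted satisfies

$$\nu_i^\ell\ge4f_i/\delta,\qquad \tau_i^\ell\le\delta/4.\tag3$$

Such a row has $\pi_i^t\ge(4/\delta)(f_i+\nu_i^{t-1}\tau_i^{t-1})$ in every round. This gives the first inequality, already for $\nu_i^1$. The numbers $\tau_i^t$ are nonincreasing in $t$. So if the second inequality fails, $\nu_i$ at least doubles in every round. Then $\nu_i^\ell\ge2^{\ell-1}\cdot4/(\delta m)\ge4/\delta$, contradicting $\nu_i^\ell\tau_i^\ell\le1$.

Put $y=\ell^{-1}\sum_tVu^t$ and $s'=s+Ry$. Then $s_i'\ge\hat s_i/2$ for all rows, and $s_i'\ge1/\delta$ for lifted rows. Let $d_i$ be the largest power of two not exceeding $\min(1/\delta,s_i')$. Set

$$D=\mathrm{diag}(1/d_i),\qquad \lambda_i'=d_i\nu_i^\ell/\hat s_i.$$

The new slacks are at least 1. The new matrix $H'=\sum_i\nu_i^\ell r_ir_i^T/(\hat s_id_i)$ satisfies $H'\succeq\delta^2H$ and $H'\succeq\delta H^\ell$.

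If $d_i=1/\delta$, then $\lambda_i'\ge\lambda_i$, and (B2) for row $i$ follows from $H'\succeq\delta^2H$. Otherwise row $i$ is not lifted, and $d_i\ge\hat s_i/2$. By (3), $\lambda_i'\ge f_i$ and

$$d_i^{-2}r_i^TH'^{-1}r_i\le4\tau_i^\ell/\delta\le1.$$

Finally, for $z\in Q$ the new weighted sum of the rows is

$$\sum_i\frac{\nu_i^\ell}{\hat s_i}(r_i^Tz+s_i)\le\delta W+\sum_t\left(2\|\pi^t\|_1+(\pi^t)^TGu_z\right)\le2\delta W+2C_2n\ell^7.$$

This is at most $24\delta W$ when $C_1$ is large. Apart from the two lemmas, the work consists of $O(\ell)$ of the matrix operations described next. ■

## 3. Bounding the number of bit operations

We use two standard facts about matrix arithmetic.

**Products.** For matrices with $k$-bit entries, a product of shape $m\times n\times n$ or $n\times m\times n$ can be computed exactly in $\tilde O(k\mathcal M)$ bit operations. One runs a bilinear algorithm modulo $\tilde O(k)$ small primes. For the first choice of $\mathcal M$, use square blocks. For the second, use the following consequence of [14]: there is a constant $\kappa=\kappa(\varepsilon)$ such that these products take $O(mn^{1+\varepsilon})$ ring operations whenever $m\ge n^\kappa$.

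**Inverses.** Suppose a short symmetric $n\times n$ matrix $M$ is *well conditioned*, meaning that its eigenvalues lie between $m^{-O(1)}$ and $m^{O(1)}$. Then $M^{-1/2}$ and $M^{-1}$ can be approximated to any fixed power of $1/m$ by $O(\ell)$ products of short matrices. Indeed, the iteration $C:=C(3I-CMC)/2$, started at $m^{-O(1)}I$, converges in $O(\ell)$ steps. Each step amplifies errors by at most $m^{O(1)}$, so $O(\ell^2)$ bits suffice.

With sections 3.1 and 3.2, these facts show that Steps 2 and 3 cost $\tilde O(\mathcal M)$ per iteration. Section 3.3 obtains the same average cost for Steps 1 and 4, and recovers an exact optimum in $\tilde O(\mathcal ML)$ bit operations. Since there are $\tilde O(L)$ iterations, this proves the Theorem.

### 3.1. Precomputations

We construct the dictionary by replacing $\lambda$ with weights on $\tilde O(n)$ rows. By (1), the $2n$ *box rows* $\pm z_j/m+16W$ are nonnegative on $Q$. In this section we append them to $(R,s)$, and we discard rows with $r_i=0$. For weights $\nu\ge0$, put

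$$H(\nu)=\sum_i\nu_ir_ir_i^T,\qquad \mathrm{wd}(\nu)=\max_{z\in Q}\nu^T(Rz+s).$$

Call positive numbers $w_i$, indexed by the support of $\nu$, *admissible* if

$$\nu_i^2\,r_i^TM_w^{-1}r_i\le w_i^2\quad\text{for all }i,\qquad\text{where } M_w=\sum_i\nu_i^2r_ir_i^T/w_i.$$

**Lemma 3.1.1.** Let $\nu$ be supported on $k\ge n$ rows, with $H(\nu)$ well conditioned, and let $w$ be admissible. Let $q_i\le1$ be powers of two with

$$q_i\ge\min\{1,\ \max(w_i,\ 16\nu_ir_i^TH(\nu)^{-1}r_i)\}.$$

Assume that the $\nu_i,w_i$ are short and lie between $m^{-O(1)}$ and $m^{O(1)}$. In $\tilde O(k^2n^{\omega-2+\varepsilon/2})$ bit operations one can compute weights $\nu'$ on $O(\ell\sum q_i)$ of these rows such that

- $H(\nu')\succeq H(\nu)$;
- each nonzero $\nu_i'$ is at least $\nu_i/q_i$;
- $\nu'^T(Rz+s)\le O(\ell^3)\,(\nu^T(Rz+s)+\nu^Ts)$ for all $z\in Q$.

**Proof of the Dictionary Lemma.** Start with $\nu=\lambda$. We shrink the support in three stages, maintaining $H(\nu)\succeq H$ and $\mathrm{wd}(\nu)=\tilde O(n)$.

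*Stage 1* is used only with the second choice of $\mathcal M$. While the support exceeds $8n^{\kappa+2}$, divide it into $8n^2$ nearly equal groups. For each group compute the sums $\sum\nu_ir_ir_i^T$, $\sum\nu_ir_i$ and $\sum\nu_is_i$. By Carathéodory's theorem, a nonnegative combination of at most $2n^2$ groups reproduces the three totals. Exact elimination finds one in $n^{O(1)}\tilde O(1)$ bit operations.

Reweight the groups accordingly. Round each surviving weight upward, by at most $2m^{-3}$, to a multiple of $m^{-3}$. This at least halves the support and does not decrease $H(\nu)$. By (1), it adds $O(W/m)$ to $\mathrm{wd}(\nu)$. There are $O(\ell)$ repetitions, so the stage costs $\tilde O(\mathcal M)$.

*Stage 2* starts with support of size $n^{O(1)}$, for either choice of $\mathcal M$. Divide the support into blocks of at most $k_0=\lceil C\ell n^{1+\varepsilon/2}\rceil$ rows, where $C$ is a large constant. Add the box rows to each block with weight $m^{-2}$. This makes each block well conditioned, and adds $O(W)$ to $\mathrm{wd}(\nu)$ in total.

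Within a block consider the map $w_i\mapsto\nu_i(r_i^TM_w^{-1}r_i)^{1/2}$. Its fixed point $w^*$ is the vector of $\ell_1$ Lewis weights, whose sum is $n$, and the map contracts $\max_i|\log(w_i/w_i^*)|$ by a factor 2 [7]. So $O(\log\ell)$ approximate iterations from $w=\mathbf 1$ give $w$ within a constant factor $a$ of $w^*$. The vector $a^3w$ is then admissible. Since also $\sum_i\nu_ir_i^TH(\nu)^{-1}r_i=n$, we can apply Lemma 3.1.1 with $\sum q_i=O(n)$.

Add up the outputs of the blocks. The support shrinks by a factor at least $n^{\varepsilon/2}$, and $\mathrm{wd}(\nu)$ grows by a factor $O(\ell^3)$. After a constant number of repetitions at most $k_0$ rows remain. The cost is $\tilde O(n^{\omega-1+\varepsilon})$ for each row present at the start of the stage, which is $\tilde O(\mathcal M)$ in all.

*Stage 3* applies Lemma 3.1.1 once more. Every row, including the box rows, has $r_i^TH(\nu)^{-1}r_i\le1$. Hence $w=\nu$ is admissible. Take $q_i=\min(1,16\nu_i)$, rounded up to a power of two. Since $s\ge1$, we have $\sum q_i\le32\,\mathrm{wd}(\nu)=\tilde O(n)$. The output $\nu'$ has $\tilde O(n)$ nonzero weights, each at least $1/32$.

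Let $C'$ approximate $H(\nu')^{-1}$ to a high power of $1/m$. The columns of $V$ are $\pm\alpha C'r_j$ for $j$ in the support of $\nu'$, with $\alpha$ chosen below. There are at most $2(m+2n)\le6m$ of them.

Given $z\in Q$, put $z'=(C'H(\nu'))^{-1}z$, which is very close to $z$. Then

$$z=\sum_j\nu_j'(r_j^Tz')\,C'r_j,\qquad \sum_j\nu_j'|r_j^Tz'|\le2\,\mathrm{wd}(\nu')+1.$$

So a power of two $\alpha=\tilde O(1)$ gives the required representation of $z$.

Summing over the support, $\sum_jr_jr_j^T\preceq32H(\nu')$. Together with $H\preceq H(\nu')$, this gives $\|H^{1/2}V\|=O(\alpha)$. By (B2), the rows of $RV$ have norm $O(\alpha)$. By (B1), the original $m$ rows satisfy $R^TR\preceq(m/n)H$, so $\|RV\|^2=O(\alpha^2m/n)$. Thus $RV$ is tame. ■

**Proof of Lemma 3.1.1.** Put $v_i=\sqrt{\nu_i}\,H(\nu)^{-1/2}r_i$, so that $\sum v_iv_i^T=I$. For $\xi\in\{0,1\}^k$ define

$$Y=\sum_i\frac{\xi_i}{q_i}v_iv_i^T,\qquad \chi_j=\sum_i\Big(\frac{\xi_i}{q_i}-1\Big)\frac{\nu_j\nu_i\,r_j^TM_w^{-1}r_i}{w_j}.$$

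By the definition of $M_w$,

$$\sum_i(\xi_i/q_i)\nu_ir_i=\sum_j(1+\chi_j)\nu_jr_j.\tag4$$

Given a nonzero $n\times n$ matrix $B$, let

$$\Psi(\xi)=\frac{16\|B(Y-I)\|_F^2}{\|B\|_F^2}+\frac{\sum\xi_i}{\sum q_i}+\frac{\sum\xi_i\nu_is_i/q_i}{\nu^Ts}+\frac1{3k}\sum_j\cosh\chi_j.$$

Suppose the $\xi_i$ are independent with means $q_i$. The first term has expectation at most 1, because $\|v_i\|^2\le q_i/16$ whenever $q_i<1$. By admissibility, the summands of $\chi_j$ have absolute value at most 1, and their variances sum to at most 1. Hence $\mathbb E\cosh\chi_j\le e<3$, and $\mathbb E\Psi\le4$.

Fix the $\xi_i$ one at a time, choosing the value with the smaller conditional expectation. The first three terms form a quadratic polynomial in $\xi$. Its coefficients, and those of the $\chi_j$, come from $k\times k$ Gram matrices, which can be computed within the stated cost. The conditional expectation of each $e^{\pm\chi_j}$ is a product over $i$, so each choice takes $O(k)$ further operations. Computing the expectations to a high power of $1/m$ yields $\xi$ with $\Psi(\xi)\le5$.

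For $t\ge0$ we have $(1+t)^{-2}\le\frac12+\frac12(t-1)^2$. Therefore

$$\|B(I+Y)^{-1}\|_F^2\le\big(\tfrac12+\tfrac5{32}\big)\|B\|_F^2.$$

Start from $B=I$. Repeatedly choose $\xi$ as above and replace $B$ by $B(I+Y)^{-1}$. Throughout, $\|B\|\le1$. After $T=O(\ell)$ rounds, $\|B\|_F\le1/2$. Telescoping gives, for every unit vector $z$,

$$\tfrac12\le\sum_{t=1}^T\|Y_t(I+Y_t)^{-1}z\|\le\tfrac12\sum_{t=1}^T(z^TY_tz)^{1/2}.$$

Hence $T\sum_tY_t\succeq I$.

Set $\nu_i'=T\sum_t\xi_i^t\nu_i/q_i$. The first two assertions follow, and the second term of $\Psi$ bounds the support. In every round $|\chi_j|=O(\ell)$. On $Q$ we have $\sum_j\nu_j|r_j^Tz|\le\nu^T(Rz+s)+\nu^Ts$. So (4) and the third term of $\Psi$ give the last assertion. ■

### 3.2. Incremental updates

We now prove the Game Lemma. Let $d=m+N$, and put

$$J=\begin{bmatrix}0&-G\\G^T&0\end{bmatrix},\qquad U=(\pi,u),\qquad JU=(-Gu,\ G^T\pi).$$

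The first $m$ indices are *row indices*, and the others are *column indices*.

**Lemma 3.2.1.** Let $1\le T=\tilde O(1)$. Let $\theta\ge0$ be proportional to a short vector, be supported on row indices, and have sum $n$. Call $i$ *open* at $U$ if $U_i<T\theta_i$ and $(JU)_i>-T$. In $\tilde O(mn)$ bit operations one can compute a short $U\ge0$ such that

$$JU\le\ln(4dTn)\,\mathbf 1,\qquad \|U\|_1\le1600T^2n,\qquad \sum_{i\text{ open}}\theta_i\le n/2.$$

**Proof of the Game Lemma.** Apply Lemma 3.2.1 repeatedly. Each time, restrict $\theta$ to the rows that were open in all earlier applications, and scale it up to have sum $n$. The original weight of these rows at least halves each time, so none remain after $O(\ell)$ applications.

Use $T=2K\Omega$, where $\Omega=\Theta(\ell^2)$ is a power of two with a sufficiently large constant. Let $(\pi,u)$ be the sum of the outputs divided by $\Omega$. Then $J(\pi,u)\le\frac12\mathbf 1$. Every row has $\pi_i\ge2K\theta_i$ or $(Gu)_i\ge2K-\frac12$. Also $\|\pi\|_1=O(T^2n)=O(n\ell^6)$. The constants are absolute because $d\le7m$. ■

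The rest of this section proves Lemma 3.2.1.

**The potential.** Let $\gamma=1/(400T)$ and $Z=4Tn$. On $U\ge0$ consider the convex function

$$\Phi(U)=\sum_i\Big(\varphi_i((JU)_i)+\gamma U_i-\min(U_i,2T\theta_i)\Big),\qquad \varphi_i(t)=\frac{e^t}d+T\theta_ie^{t/T}.$$

Write $p_i=\varphi_i'((JU)_i)$ and $\zeta_i=\sqrt{p_i}$. Define $\mathrm{dist}(U,U')=\|\zeta(U)-\zeta(U')\|$. Note that $0\le\varphi_i''\le\varphi_i'\le\varphi_i$.

If $\Phi(U)\le\Phi(0)=1+Tn$, then

$$\|p\|_1+\gamma\|U\|_1\le Z,\qquad \Phi(0)-\Phi(U)\le Z.\tag5$$

This implies the first two inequalities of Lemma 3.2.1. So it suffices to decrease $\Phi$, starting at $U=0$, until the third holds.

We need the midpoint inequality

$$\Phi\Big(\frac{U+U'}2\Big)\le\frac{\Phi(U)+\Phi(U')}2-\frac{\mathrm{dist}(U,U')^2}8.\tag6$$

To prove it, fix $\varphi=\varphi_i$ and $a<b$. On $[a,b]$ the function $\varphi''$ is at most $\varphi'(b)$ and has integral $\varphi'(b)-\varphi'(a)$. Hence

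$$\varphi(a)+\varphi(b)-2\varphi\Big(\frac{a+b}2\Big)=\int_a^b\varphi''(t)\min(t-a,b-t)\,dt\ \ge\ \frac{(\varphi'(b)-\varphi'(a))^2}{4\varphi'(b)}.$$

The right side is at least $\frac14(\sqrt{\varphi'(b)}-\sqrt{\varphi'(a)})^2$. Summing over $i$ gives (6). Note also that distance from $U$ is nondecreasing along any segment leaving $U$, because each $\zeta_i$ is monotone on it.

**Limiting the movement.** Let $\sigma=1/\tilde O(1)$ be a small parameter, fixed below. A *step* moves a distance at most $\sigma$ and lowers $\Phi$ by at least $\sigma^2/32$. For a power of two $k$, the procedure Advance$(k)$ moves a distance at most $\sigma\sqrt k$ and lowers $\Phi$ by at least $\sigma^2k/32$. It is defined as follows.

- Advance$(1)$ halts the whole computation if the open weight is at most $n/2$. Otherwise it makes a step.
- For $k>1$, Advance$(k)$ calls Advance$(k/2)$ twice, going from $U$ to $U'$. If $\mathrm{dist}(U,U')\le\sigma\sqrt k$, it returns $U'$. Otherwise it finds by bisection a point $U''$ on the segment $[U,U']$ whose distance from $U$ lies in $[\sigma\sqrt k/2,\sigma\sqrt k]$. It returns $(U+U'')/2$.

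In the last case $\Phi(U'')\le\Phi(U)$ by convexity, so (6) gives the required decrease.

We run Advance$(k_0)$, where $k_0$ is the least power of two exceeding $32Z/\sigma^2$. By (5), it halts before completing $k_0=\tilde O(n)$ steps.

Let $\zeta^t$ be the value of $\zeta$ at the start of step $t=0,1,\dots$. For $t>0$, let $t^-$ be obtained by clearing the lowest nonzero binary digit of $t$. A single call of Advance$(t-t^-)$ leads from $\zeta^{t^-}$ to $\zeta^t$, so

$$\|\zeta^t-\zeta^{t^-}\|^2\le\sigma^2(t-t^-).\tag7$$

The pairs $(t^-,t)$ form a tree. A *period* of length $k$, where $k$ is a power of two, consists of $k$ consecutive times starting at a multiple of $k$. Every time in a period is joined to the first by at most $\log_2k$ edges. By (7), the squared lengths of the edges within the period sum to at most $\sigma^2k\log_2k$. We use these facts only for times already reached.

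**Norms and costs.** Put $\mu_i=n/m$ for row indices and $\mu_i=1$ for column indices. Thus $\sum\mu_i=n+N=\tilde O(n)$. Define

$$\|v\|_*=\max\Big\{\|v\|_\infty,\ \big(\textstyle\sum_i\mu_iv_i^2\big)^{1/2}\Big\}.$$

Tameness gives, for every vector $e$,

$$\|Je\|_*^2\le\rho\sum_ie_i^2/\mu_i,\qquad \sum_j\mu_jJ_{ij}^2\le\rho,\qquad J_{ij}^2\le\rho.\tag8$$

If $e$ is supported on row indices, then also $\|Je\|_*\le\sqrt\rho\,\|e\|_1$.

Row $j$ of $J$ has at most $(m/n)\mu_j\sum_{i\in I}\mu_i$ nonzeros in any index set $I$. In particular, a whole row or column $j$ can be processed at cost $\tilde O(m\mu_j)$.

Let $v=Jp$, and let $v^+$ be its positive part. The next two lemmas bound the total cost of the run by $\tilde O(mk_0)=\tilde O(mn)$, and so prove Lemma 3.2.1.

**Lemma 3.2.2.** At a total cost of $\tilde O(mk_0)$ one can, at the start of each step, either find $j$ with

$$v_j\ge3+\big(\textstyle\sum_ip_iJ_{ij}^2\big)^{1/2},$$

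or conclude that $\|v^+\|_*\le\Xi$. Here $\Xi=\tilde O(\sqrt n)\log k_0$, and the hidden factor does not depend on $\sigma$.

Since $Z,N=\tilde O(n)$, we can now fix $\sigma=1/\tilde O(1)$ so that

$$\sigma\sqrt\rho\le\tfrac12,\qquad 16\sigma\sqrt Z\,(\Xi+4\sqrt Z)\le\frac n{100},\qquad 8\sigma\sqrt{Z(n+N)}\le\frac n{100}.\tag9$$

**Lemma 3.2.3.** Given the outcomes of Lemma 3.2.2, a step can be made whenever the open weight exceeds $n/2$. The total cost is $\tilde O(mk_0)$.

**Proof of Lemma 3.2.2.** We first maintain thresholds. Let $\bar p_i$ be the least number $2^a\mu_i$, with integer $a\ge0$, that bounds $p_i$ at the start of every step so far. Put

$$\tau_j=3+\big(\textstyle\sum_i\bar p_iJ_{ij}^2\big)^{1/2}.$$

Each $\bar p_i$ changes $O(\ell)$ times, so maintaining $\tau$ costs $\tilde O(mn)$ in all. Applying Cauchy–Schwarz along tree paths gives

$$\sum_i\max_t(\zeta_i^t-\zeta_i^0)^2\le\sigma^2k_0\log_2^2k_0\le64Z\log_2^2k_0.$$

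Thus $\|\bar p\|_1=\tilde O(n)\log^2k_0$. By (8), $\|\tau\|_*=\tilde O(\sqrt n)\log k_0$.

Next split $p$ into $O(\ell)$ levels:

$$p_i^{(0)}=\min(p_i,\mu_i),\qquad p_i^{(r)}=\min(p_i,2^r\mu_i)-\min(p_i,2^{r-1}\mu_i)\quad(r\ge1).$$

Let $g^r=Jp^{(r)}$, so that $v=\sum_rg^r$. The levels and their supports are listed afresh at each step. By (5), the support of $p^{(r)}$ has $\mu$-weight $\tilde O(n/2^r)$. So one entry $g_j^r$ can be computed at cost $\tilde O(1+m\mu_j/2^r)$.

As a function of $\zeta_i$, the number $p_i^{(r)}$ has Lipschitz constant $2\sqrt{2^r\mu_i}$. Hence, by (8),

$$\|g^r(\zeta)-g^r(\zeta')\|_*^2\le2^{r+2}\rho\,\|\zeta-\zeta'\|^2.\tag{10}$$

For level $r$, use periods of length $k^{(r)}$, the largest power of two not exceeding $\max(1,n/2^r)$. At the start of each such period, compute and store $\hat g^r=g^r$, and set tolerances $w_j^r=1$ for all $j$.

Let $E_j^r$ be the largest value of $|g_j^r-\hat g_j^r|$ at the start of a step, so far in the period. It is used only in the analysis. Applying Cauchy–Schwarz along tree paths, with (10), gives

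$$\|E^r\|_*^2\le2^{r+2}\rho\,\sigma^2k^{(r)}\log_2^2k^{(r)}\le4\rho n\log_2^2n.\tag{11}$$

At each step, scan the indices $j$. As long as $\sum_r(\hat g_j^r-w_j^r)\ge\tau_j$, perform the following check. Compute the current values $g_j^r$ in decreasing order of $r$. On finding $g_j^r<\hat g_j^r-w_j^r$, double $w_j^r$ and abandon the check. If a check is completed, then $v_j\ge\tau_j$, and we return $j$.

A tolerance is doubled only when it is below $E_j^r$, so $w_j^r\le1+2E_j^r$. If the scan returns nothing, it follows that

$$v_j\le\tau_j+\sum_r(1+3E_j^r)\quad\text{for all }j.$$

With (11) and the bound on $\tau$, this gives $\|v^+\|_*\le\Xi$.

A check abandoned at level $r$ costs $\tilde O(1+m\mu_j/2^r)$, because the higher levels are cheaper. For each $j$ this happens $O(\ell)$ times per period of level $r$. So these checks, together with the recomputation of $\hat g^r$, cost $\tilde O(m+mn/2^r)=\tilde O(mk^{(r)})$ per period. The scan and the at most one completed check cost $\tilde O(m)$ per step. ■

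**Proof of Lemma 3.2.3.** We maintain a vector $\hat p\ge0$ and the product $J\hat p$. To *reset* index $i$ is to set

$$\hat p_i=\big((\zeta_i-2\sigma\sqrt{\mu_i})^+\big)^2$$

and update the product, at cost $\tilde O(m\mu_i)$. All indices are reset initially. At the start of each step, we reset $i$ if $\zeta_i$ has moved by more than $\sigma\sqrt{\mu_i}/2$ since its last reset. Thus

$$(\zeta_i-3\sigma\sqrt{\mu_i})^+\le\sqrt{\hat p_i}\le(\zeta_i-\sigma\sqrt{\mu_i})^+.\tag{12}$$

Consider the tree path between two consecutive reset times of $i$. On some edge of this path, $\zeta_i$ changes by at least $\sigma\sqrt{\mu_i}/(4\log_2k_0)$. Every subtree is an interval of times, so an edge lies on at most two of these paths for a given $i$. By (7), the sum of $\mu_i$ over all resets is $O(k_0\log^3k_0)+n+N$. The resets therefore cost $\tilde O(mk_0)$.

We shall define directions $q=q(h)\ge0$, continuous in $h\in[0,1]$, such that

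$$\Phi(U+hq)\le\Phi(U)-h/10\qquad\text{whenever }\ \mathrm{dist}(U,U+hq)\le\sigma.\tag{13}$$

Given these, take $h=1$ if the resulting distance is at most $\sigma$. Otherwise use bisection to find $h$ for which it lies in $[\sigma/2,\sigma]$. In both cases (6) shows that moving to $U+hq/2$ is a step. Below, primes denote values at $U+hq$, and we assume $\|\zeta'-\zeta\|\le\sigma$.

*Case 1: Lemma 3.2.2 returned $j$.* Take $q=e_j$. We have

$$|v_j'-v_j|\le2\sigma\big(\textstyle\sum_ip_iJ_{ij}^2\big)^{1/2}+\sigma^2\sqrt\rho,$$

so $v_j'\ge2$. By convexity, $\sum\varphi_i$ changes by at most $hp'^TJe_j=-hv_j'$. The other terms of $\Phi$ increase by at most $\gamma h$. This proves (13).

*Case 2: $\|v^+\|_*\le\Xi$.* On column indices take $q_i=\hat p_i$. By the block form of $J$, this determines $p_i'$ on the row indices. On those indices take $q_i=\min(\hat p_i,p_i')$.

By (12), $q_i\ne\hat p_i$ requires $\zeta_i$ to have dropped by more than $\sigma\sqrt{n/m}$. If the row indices alone account for distance more than $\sigma$, we reject $h$ at once. Otherwise $q$ and $\hat p$ differ on at most $m/n$ row indices, and $Jq$ is obtained from $J\hat p$ at cost $\tilde O(m)$.

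We have $q\le p'$. On row indices this holds by definition, and on column indices it follows from (12) and $|\zeta_i'-\zeta_i|\le\sigma$. Also, (5) and (12) give

$$\sum_i(p_i-\hat p_i)^2/\mu_i\le36\sigma^2Z,\qquad \|\hat p-q\|_1\le2\sigma\sqrt Z.$$

By (8), the remark following it, and (9), we obtain

$$\|(Jq)^+\|_*\le\Xi+4\sqrt Z,\qquad \|p-q\|_1\le n/100.$$

We now bound the three parts of $\Phi$.

First, $q^TJq=0$, so by convexity $\sum\varphi_i$ increases by at most

$$hp'^TJq=h(p'-q)^TJq\le h(p'-q)^T(Jq)^+.$$

Here $p_i'-q_i\le2\zeta_i'(3\sigma\sqrt{\mu_i}+|\zeta_i'-\zeta_i|)$ and $\|\zeta'\|\le2\sqrt Z$. By Cauchy–Schwarz and (9), the increase is at most $16h\sigma\sqrt Z\,\|(Jq)^+\|_*\le hn/100$.

Second, $\gamma\sum U_i$ increases by at most $h\gamma Z=hn/100$.

Third, an open index has $p_i\ge\theta_i/e$ and $U_i<T\theta_i$. So $\sum\min(U_i,2T\theta_i)$ increases by at least

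$$h\sum_{i\text{ open}}\min(q_i,\theta_i/e)\ge h\Big(\frac n{2e}-\frac n{100}\Big).$$

In total $\Phi$ decreases by at least $0.15hn$. This proves (13). ■

**Finite precision.** The vectors $U,JU,\hat p,J\hat p$ are stored exactly. The vectors $p,\zeta,\tau$ are evaluated to a high power of $1/m$, and $q$ is rounded down to $O(\ell)$ bits. A trial point with some $(JU)_i>\ln(4dZ)$ is rejected as too far without evaluating the exponential.

On the remaining points, $\zeta$ is $m^{O(1)}$-Lipschitz in the bisection parameter. So each bisection takes $O(\ell)$ trials, each of cost $\tilde O(m)$. By induction, the increment produced by Advance$(k)$ has $O(\ell\log2k)$ bits per entry. Hence $U$ is short.

A distance between one half of its bound and the full bound is acceptable in either branch of the corresponding test, so these tests can be decided with a constant-factor margin. The resets satisfy (12) with room to spare. The remaining estimates, including the conclusion of Lemma 3.2.2 as used in (13), tolerate additive errors that are a high power of $1/m$. The halting test is exact. This completes the proof of Lemma 3.2.1. ■

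### 3.3. Precision and the exact optimum

Let $X^j$ be the exact matrix $X$ after $j$ iterations. Its entries may have many bits, but by (1) their magnitude is $m^{O(1)}$. Put $\epsilon_k=\eta(2\Gamma)^{-k}$.

**Lemma 3.3.1.** Let $k=\tilde O(L)$ be a power of two. Suppose we are given the current weights and an approximation $\tilde X$ with $O(k\ell)$-bit entries and $\|\tilde X-X^j\|\le\epsilon_k$. In $\tilde O(k\mathcal M)$ bit operations one can perform $k$ iterations, returning the new weights and exact matrices $E,F$ with $X^{j+k}=EX^jF$.

**Proof.** For $k=1$, the approximation serves for Step 1.

For $k>1$, round $\tilde X$ with error at most $\epsilon_{k/2}/2$, and recurse to obtain $E_1,F_1$ for the first $k/2$ iterations. By the Iterations Lemma,

$$\|E_1\tilde XF_1-X^{j+k/2}\|\le\Gamma^{k/2}\epsilon_k\le\epsilon_{k/2}/2.$$

Round $E_1\tilde XF_1$ in the same way, and recurse to obtain $E_2,F_2$. Return $E_2E_1$ and $F_1F_2$.

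All these matrices have $\tilde O(k)$-bit entries. The left factors are diagonal except for their top right entry. Thus the cost satisfies $C(k)\le2C(k/2)+\tilde O(k\mathcal M)$. ■

**Lemma 3.3.2.** An exact optimum of the original problem can be computed in $\tilde O(\mathcal ML)$ bit operations.

**Proof.** Put $g=1/(4\Delta^5mW)$. Use Lemma 3.3.1 to perform $\tilde O(L)$ iterations, so that $\beta^{\max}-\beta^k\le g$. The last column of the accumulated matrix $F$ gives the feasible point $(x,x_0)$ that corresponds to $z=0$. Its entries have $\tilde O(L)$ bits. By (2),

$$0\le x_0\le g,\qquad Ax\ge b-g\mathbf 1,\qquad c^Tx\ge\beta^{\max}-g.$$

We use the sensitivity theorem [21, Theorem 10.5]. Suppose two feasible systems in $n$ variables have the same integer matrix, with minors at most $\det_{\max}$ in absolute value, and right sides differing by at most $g$. Then each solution of one is within $\ell_\infty$ distance $ng\det_{\max}$ of a solution of the other. It follows that $x$ is within distance $\Delta g$ of the optimal face of $P$.

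Let $I$ be the set of constraints that are tight on that whole face. For $i\in I$ we get $|a_i^Tx-b_i|\le\Delta^2g$.

For $i\notin I$, some optimal vertex has slack at least $1/\Delta$ in constraint $i$. This vertex, with $x_0=0$, belongs to the final polytope $Q$. By (1) and (B1), no row exceeds $mW$ times its value at $z=0$ anywhere on $Q$. Therefore

$$a_i^Tx-b_i\ge\frac1{\Delta mW}-g\ge3\Delta^4g.$$

So $I$ can be read off from $Ax-b$.

Choose a nonsingular submatrix $A_0$ of $A_I$ of maximum size. Change only the coordinates of $x$ that index its columns, so as to make its rows tight. By Cramer's rule each coordinate changes by at most $\Delta^3g$, so each slack changes by at most $\Delta^4g$. The new point satisfies all constraints in $I$ with equality and all others strictly. It is therefore optimal.

To find $A_0$, eliminate $A_I$ modulo each of the first $\lceil L\rceil+1$ primes, and keep a result of largest rank. At least one of these primes does not divide a given nonzero minor of maximum size. The elimination algorithm of [10] recursively halves the columns. At each node it uses a bounded number of products of shape at most $m\times n'\times n'$ and triangular inversions, where $n'$ is the current number of columns. It therefore costs $\tilde O(\mathcal M)$ per prime.

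Finally, solve the system in $A_0$ modulo $\tilde O(L)$ small primes that do not divide its determinant, and recover the determinant and the Cramer numerators by Chinese remaindering. The total cost is $\tilde O(\mathcal ML)$. ■
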